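\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dC}{\partial^{C}}
\newcommand{\dG}[1]{\partial^{G}_{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}

\title{Clarke stationarity and optimal complexity of an inexact proximal DC Newton-type method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth function plus a difference of two convex (DC) functions, both possibly nonsmooth. Nakayama, Narushima and Yabe proved that their inexact proximal DC Newton-type method accumulates only at critical points. Criticality depends on the DC decomposition, and the objective can have a nonzero gradient at a critical point. Under the same assumptions, we choose the subgradient and the scale of the metric so that every accumulation point is Clarke stationary. We also show that the method reaches a Goldstein $(\delta,\eps)$-stationary point in $O(\delta^{-1}\eps^{-2})$ iterations, independently of the dimension. The best earlier bound known to us is $O(\delta^{-1}\eps^{-3})$. A randomized form of our rule needs one ordinary subgradient per iteration, and it is explicit when the convex part is the $\ell_1$ norm. Finally, we prove that no deterministic method with the same oracles improves the order $\delta^{-1}\eps^{-2}$.
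\end{abstract}

\section{Introduction}
We study the composite problem
\begin{equation}\label{min}
\min_{x\in\R^n}\quad f(x):=g(x)+h(x),\qquad h=h_1-h_2,
\end{equation}
in which $g$ has an $L$-Lipschitz gradient, $h_1$ is proper, lower semi-continuous (lsc) and convex, and $h_2$ is finite and convex. Sparse regression is the standard example. There $g$ is a loss, $h_1$ is a multiple of the $\ell_1$ norm, and subtracting $h_2$ yields a nonconvex regularizer such as the $\ell_{1-2}$ or the truncated $\ell_1$ regularizer.

The DC algorithm (DCA)~\cite{PL} and its proximal variants~\cite{GTT,WCP} linearize $h_2$ and solve a convex subproblem. Liu and Takeda~\cite{LT} and Nakayama, Narushima and Yabe~\cite{NNY} allowed variable metrics and inexact subproblems. The main theorem of the latter paper~\cite[Theorem~2]{NNY} states that, if $f$ is bounded below, the search directions tend to zero and each accumulation point $\bar x$ of a bounded sequence of iterates is \emph{critical}:
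\begin{equation}\label{crit}
0\in\nabla g(\bar x)+\partial h_1(\bar x)-\partial h_2(\bar x).
\end{equation}
Related methods come with complexity bounds for criticality~\cite{AKZ,GT,LT}, and with convergence of the whole sequence to a critical point under the Kurdyka--{\L}ojasiewicz property~\cite{LPT,WCP}.

Condition \eqref{crit} is not a property of $f$. Any point $\bar x$ with $\partial h_1(\bar x)\ne\emptyset$ becomes critical when a large multiple of $\|x-\bar x\|$ is added to both $h_1$ and $h_2$. Clarke stationarity implies \eqref{crit} and depends on $f$ alone. Its usual quantitative form is $(\delta,\eps)$-stationarity in the sense of Goldstein~\cite{Gol}. Joki et al.~\cite{Joki} obtained approximate Clarke stationarity for DC functions by a bundle method with an escape procedure. For general Lipschitz functions, randomized methods reach $(\delta,\eps)$-stationarity with $O(\delta^{-1}\eps^{-3})$ oracle calls, in some cases up to a logarithm~\cite{CMO,DDLPY,ZLJSJ}. Kong and Lewis~\cite{KL} gave a deterministic method for DC functions that uses $O(\eps^{-5})$ calls when $\delta=\eps$.

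Stronger conditions have also been studied. Directional stationarity can be attained in the limit by enumerating or sampling the smooth pieces of $h_2$~\cite{FY,Niu,PRA}, or by random direction steps~\cite{GH}; see also~\cite{LHP}. For a general $h_2$, however, it takes exponentially many subgradient evaluations (Section~\ref{sec:dstat}). Other methods, such as~\cite{DDK}, use the proximal mapping of $h$ itself, which is in general a global optimization problem.

We strengthen the theorem of Nakayama et al.\ without adding any assumption on $g$, $h_1$ or $h_2$. Our results are the following.
\begin{itemize}
\item
Each subproblem produces a subgradient of $h_1$. We \emph{match} the next subgradient of $h_2$ to it, and we backtrack on the metric instead of the step size. Then every accumulation point is Clarke stationary (Theorem~\ref{thm:main}). Neither change can be omitted (Example~\ref{ex}).
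\item
With a suitably scaled metric, the method reaches a $(\delta,\eps)$-stationary point in
\[
O\left(\frac{G}{\eps}+\Bigl(L+\frac{G}{\delta}\Bigr)\frac{f(x_0)-\inf f}{\eps^2}\right)
\]
iterations (Theorem~\ref{thm:rate}). Here $G$ bounds the variation of $\partial h_2$ on balls of radius $\delta$, and $h_1$ need not be Lipschitz or finite. This saves a factor $\eps^{-1}$ over the randomized bounds above. Those bounds treat $f$ as a black box, whereas we exploit the structure of $h_1$.
\item
Matching is needed only in expectation. For every $h_1$, it can be achieved by taking one arbitrary subgradient of $h_2$ at a random nearby point (Proposition~\ref{prop:sample}). For the $\ell_1$ norm this point is given by $n$ coin tosses.
\item
When $g=0$, every deterministic method based on proximal mappings of $h_1$ and matched subgradients needs the same order of oracle calls (Theorem~\ref{thm:lower}).
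\end{itemize}
Two ingredients have antecedents. For the smooth DCA, the identity $\nabla f(x_{k+1})=\nabla h_2(x_k)-\nabla h_2(x_{k+1})$ is classical, and Gratton and Toint~\cite{GT} estimate it term by term. We sum a nonsmooth version of it. The idea of probing $h_1$ and $h_2$ in a common direction to obtain a Clarke subgradient of $h$ is used in~\cite{Joki}.

Section~\ref{sec:method} reviews the method of~\cite{NNY} and presents ours. Section~\ref{sec:conv} contains the convergence and complexity theorems. Section~\ref{sec:xi} explains how to compute matched subgradients, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:con} concludes. Technical proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_B=\sqrt{x^TBx}$, $(x)_i$ for the $i$-th component, and $t_+=\max\{t,0\}$. The symbols $\partial$, $N_\Omega$ and $\Prox$ stand for the subdifferential, the normal cone and the proximal mapping of convex analysis. For an lsc function $\varphi$, the Clarke subdifferential $\dC\varphi(x)$ consists of all $v$ such that $(v,-1)$ is in the polar of the Clarke tangent cone to the epigraph at $(x,\varphi(x))$. It is empty outside $\dom\varphi$. The Goldstein subdifferential is
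\[
\dG{\delta}\varphi(x)=\operatorname{cl}\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\dC\varphi(y).
\]
We use three standard facts. The first two are in~\cite[Chapter~2]{Cla}, and the third is immediate from the definition by tangent cones.
\begin{enumerate}
\item[(C1)] The set $\dC\varphi(x)$ is closed and convex. It equals $\partial\varphi(x)$ if $\varphi$ is convex.
\item[(C2)] If $\psi$ is Lipschitz near $x$, then $\dC(-\psi)(x)=-\dC\psi(x)$ and $\dC(\varphi+\psi)(x)\subseteq\dC\varphi(x)+\dC\psi(x)$. Equality holds if $\psi$ is strictly differentiable at $x$.
\item[(C3)] Let $\Omega=\dom\varphi$ be convex with affine hull $V$, and let $x\in\Omega$. Then $\dC\varphi(x)+N_\Omega(x)\subseteq\dC\varphi(x)$. Also, $v\in\dC\varphi(x)$ if and only if the component of $v$ parallel to $V$ lies in $\dC(\varphi|_V)(x)$.
\end{enumerate}

\section{Inexact proximal DC Newton-type method with matched subgradients}\label{sec:method}
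Section~\ref{sec:old} shows two ways in which the method of~\cite{NNY} can fail to reach a Clarke stationary point. Section~\ref{sec:new} removes both.

\subsection{Inexact proximal DC Newton-type method}\label{sec:old}
Fix $\theta\in(0,1]$ and $\sigma,\beta\in(0,1)$. At $x_k\in\dom f$, Nakayama et al.\ take a symmetric positive definite matrix $B_k$ and any $\xi_k\in\partial h_2(x_k)$. They approximately minimize
\[
(\nabla g(x_k)-\xi_k)^T(x-x_k)+\frac12\|x-x_k\|_{B_k}^2+h_1(x).
\]
A point $x_k^+=x_k+d_k$ is accepted if it comes with a vector $a_k^+$ such that
\begin{gather}
a_k^+\in\partial h_1(x_k^+),\qquad r_k=\nabla g(x_k)-\xi_k+B_kd_k+a_k^+,\label{sub}\\
\|r_k\|_{B_k^{-1}}\le(1-\theta)\|d_k\|_{B_k}.\label{inexact}
\end{gather}
The exact minimizer is always acceptable, with $r_k=0$. Put
\[
\Delta_k=h_1(x_k)-h_1(x_k^+)-(\nabla g(x_k)-\xi_k)^Td_k.
\]
The next iterate is $x_k+\eta_kd_k$, where $\eta_k$ is the first $\eta\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+\eta d_k)\le f(x_k)-\sigma\eta\Delta_k$.

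\begin{example}\label{ex}
For $x=(p,q)\in\R^2$, let
\[
g(x)=\tfrac12(p+1)^2+\tfrac12q^2,\qquad h_1(x)=h_2(x)=2|p|.
\]
Then $f=g$ is a strongly convex quadratic with $\nabla f(0)=(1,0)$. Take $B_k=\operatorname{diag}(1,1/2)$, $\sigma=1/4$, $\beta=3/4$ and exact subproblems.

(a) If $x_k=0$ and $\xi_k=0$, then $d_k=0$. With this subgradient the method stays at the origin, whatever the metric.

(b) Let $x_k=(p,q)$ with $0<p\le1$ and $q^2=4p$. Then $\xi_k=(2,0)$ is the only subgradient, $d_k=(-p,-2q)$ and $\Delta_k=p^2+9p$. The unit step lowers $f$ by $p^2/2+p<\Delta_k/4$ and is rejected. The step $3/4$ lowers $f$ by $15p^2/32+9p/4\ge3\Delta_k/16$ and is accepted. Hence $x_{k+1}=(p/4,-q/2)$, which is a point of the same form. The iterates from $(1,2)$ therefore converge to the origin under every subgradient rule.
\end{example}

\subsection{Matched subgradients and the proposed method}\label{sec:new}
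Since $h_1=h+h_2$, facts (C1) and (C2) give $\partial h_1(x)\subseteq\dC h(x)+\partial h_2(x)$. So for every $a\in\partial h_1(x)$ there is a vector $\xi$ with
\begin{equation}\label{match0}
\xi\in\partial h_2(x),\qquad a-\xi\in\dC h(x).
\end{equation}
We say that such a $\xi$ is \emph{matched} to $(x,a)$. To make matching cheap, we also allow randomness and a tolerance.

\begin{definition}\label{def:match}
Let $a\in\partial h_1(x)$ and $\mu\ge0$. A random vector $\xi$ with finitely many values is \emph{$\mu$-matched} to $(x,a)$ if each of its values satisfies
\begin{equation}\label{match1}
\xi\in\dG{\mu}h_2(x),\qquad h_2(y)\ge h_2(x)+\xi^T(y-x)-\mu\quad\forall y\in\R^n,
\end{equation}
and its mean satisfies
\begin{equation}\label{match2}
\dist\bigl(a-\E\xi,\ \dG{\mu}h(x)\bigr)\le\mu.
\end{equation}
\end{definition}

For a nonrandom vector and $\mu=0$, this is \eqref{match0}. Our method is Algorithm~\ref{alg}.

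\begin{algorithm}[ht]
\caption{Inexact proximal DC Newton-type method with matched subgradients}\label{alg}
\begin{algorithmic}
\Require $x_0\in\dom f$, $\xi_0\in\partial h_2(x_0)$, $\theta\in(0,1]$, $\sigma,\beta\in(0,1)$, numbers $\mu_k\ge0$ with $\sum_k\mu_k<\infty$
\For{$k=0,1,2,\dots$}
\State Choose a symmetric positive definite matrix $\tilde B_k$ and set $\rho\gets1$.
\Repeat
\State $B_k\gets\tilde B_k/\rho$
\State Compute $x_k^+$ and $a_k^+$ satisfying \eqref{sub} and \eqref{inexact}.
\State $\rho\gets\beta\rho$
\Until{$f(x_k^+)\le f(x_k)-\sigma\Delta_k+\mu_k$}
\State $x_{k+1}\gets x_k^+$, \ $a_{k+1}\gets a_k^+$
\State Draw $\xi_{k+1}$ from a distribution that is $\mu_{k+1}$-matched to $(x_{k+1},a_{k+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

Apart from the draws, all choices are functions of what has been computed so far. Any finite number of iterations thus has finitely many outcomes, and no question of measurability arises.

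If all $\mu_k$ vanish, the iterates are those of the method of~\cite{NNY} for a particular choice of $\xi_k$ and $B_k$. Dividing by $\rho$ preserves the identity-plus-rank-two form of their memoryless BFGS matrices, so the subproblems keep the same structure.

We do not stop when $d_k=0$, because $a_k$ may still change. In Example~\ref{ex}(a), matching means $\xi_k=a_k$. It gives $\xi_1=(-1,0)$, $\xi_2=(-2,0)$ and then $x_3=(-1,0)$, which is the minimizer.

\section{Convergence properties}\label{sec:conv}
We now analyze Algorithm~\ref{alg} in terms of the following notions~\cite{Cla,Gol,ZLJSJ}.

\begin{definition}
A point $x$ is \emph{Clarke stationary} if $0\in\dC f(x)$. It is \emph{$(\delta,\eps)$-stationary} if $\dist(0,\dG{\delta}f(x))\le\eps$.
\end{definition}

By (C2), a Clarke stationary point satisfies \eqref{crit}. Example~\ref{ex} shows that the converse fails. Our two assumptions are those of~\cite{NNY}.

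\begin{assumption}\label{ass:f}
The function $g:\R^n\to\R$ is differentiable with $L$-Lipschitz gradient, $h_1:\R^n\to\R\cup\{\infty\}$ is proper, lsc and convex, and $h_2:\R^n\to\R$ is convex.
\end{assumption}

\begin{assumption}\label{ass:B}
For some constants $0<m\le M$, all eigenvalues of all $\tilde B_k$ lie in $[m,M]$.
\end{assumption}

When $f$ is bounded below, we set
\begin{gather*}
D=f(x_0)-\inf f+\sum_{k=0}^\infty\mu_k,\qquad S=\frac{D}{\sigma\theta m},\\
\bar M=M\max\Bigl\{1,\frac{L}{2\beta(1-\sigma)\theta m}\Bigr\},\qquad \Lambda=L+2\bar M.
\end{gather*}
The first lemma is proved in Appendix~\ref{app:descent}. Its descent estimate follows~\cite[Lemmas~1 and~2]{NNY}.

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{ass:f}--\ref{ass:B} hold and let $f$ be bounded below. A trial matrix $\tilde B_k/\rho$ is accepted whenever $L\rho\le2(1-\sigma)\theta m$. Moreover,
\begin{equation}\label{square}
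\sum_{k=0}^\infty\|d_k\|^2\le S,
\end{equation}
and the vectors $v_k=\nabla g(x_k)+a_k-\xi_k$, $k\ge1$, satisfy
\begin{equation}\label{tele}
v_{k+1}=\xi_k-\xi_{k+1}+e_k\quad\text{with}\quad\|e_k\|\le\Lambda\|d_k\|\qquad(k\ge0).
\end{equation}
\end{lemma}

The second lemma is well known for locally Lipschitz functions. Appendix~\ref{app:sep} proves it for \eqref{min}, where $f$ may be infinite or discontinuous.

\begin{lemma}\label{lem:sep}
Let Assumption~\ref{ass:f} hold. If $\bar x\in\dom f$ is not Clarke stationary, then it is not $(\delta,\eps)$-stationary for some $\delta,\eps>0$.
\end{lemma}

Matching makes $v_k$ a Clarke subgradient of $f$, at least on average. Near a point that is not $(\delta,\eps)$-stationary, all such subgradients have a component larger than $\eps$ in one fixed direction. By \eqref{tele}, the vectors $\xi_k$ then drift steadily unless the steps are long. They are confined to a bounded set, so the iterates must soon leave. The next theorem makes this quantitative.

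\begin{theorem}\label{thm:count}
Let Assumptions~\ref{ass:f}--\ref{ass:B} hold, let $f$ be bounded below, and let $\{x_k\}$ be generated by Algorithm~\ref{alg}. Let $X\subseteq\R^n$, $\delta>0$ and $0<\eps\le G$ satisfy
\begin{equation}\label{osc}
\diam\dG{\delta}h_2(x)\le G\qquad\forall x\in X.
\end{equation}
Take $k_0\ge1$ with $\mu_k\le\min\{\delta/2,\ \eps/(2+2L)\}$ for all $k\ge k_0$. Then the expected number of indices $k\ge k_0$ for which $x_k$ lies in $X$ and is not $(\delta,\eps)$-stationary is at most
\begin{equation}\label{count}
\frac{6G}{\eps}+\frac{4S}{\eps^2}\Bigl(\Lambda+\frac{3G}{\delta}\Bigr)^2.
\end{equation}
\end{theorem}

\begin{proof}
Fix $K\ge k_0$. Call $k\in[k_0,K]$ bad if $x_k\in X$ and $x_k$ is not $(\delta,\eps)$-stationary. We cover the bad indices by disjoint windows. The first bad index $s$ not yet covered opens the window $[s,t]$, where $t\le K$ is the largest index such that $\|x_k-x_s\|\le\delta/2$ for all $s\le k\le t$.

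Let $W$ be the number of windows, $N$ the total number of indices in them, and $\ell$ the sum of $\|d_k\|$ over these indices. A window with $t<K$ contributes more than $\delta/2$ to $\ell$. Together with \eqref{square} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{windows}
W\le1+\frac{2\ell}{\delta},\qquad \ell\le\sqrt{SN}.
\end{equation}

Consider a window $[s,t]$. The closed convex set $\dG{\delta}f(x_s)$ is nonempty by \eqref{match0}. Let $w$ be its least-norm element, normalized to length one. Then
\begin{equation}\label{sepw}
w^Tv>\eps\qquad\forall v\in\dG{\delta}f(x_s).
\end{equation}
Put $w_k=w$ for $s<k\le t$. Do this for each window, and put $w_k=0$ for all other $k$. The vector $w_k$ depends only on $x_0,\dots,x_k$, so it is determined before $\xi_k$ is drawn.

We estimate $\sum_kw_k^Tv_k$ from both sides. Let $\bar v_k$ be the conditional mean of $v_k$ given everything that precedes the draw of $\xi_k$. Since $\dC f=\nabla g+\dC h$ and $\nabla g$ is $L$-Lipschitz, \eqref{match2} yields
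\[
\dist\bigl(\bar v_k,\dG{\mu_k}f(x_k)\bigr)\le(1+L)\mu_k\le\eps/2 .
\]
For $k\in[s,t]$ we have $\|x_k-x_s\|+\mu_k\le\delta$, and hence $\dG{\mu_k}f(x_k)\subseteq\dG{\delta}f(x_s)$. By \eqref{sepw}, $w_k^T\bar v_k\ge\eps/2$ whenever $w_k\ne0$. There are $N-W$ such indices, so
\begin{equation}\label{below}
\E\sum_kw_k^Tv_k=\E\sum_kw_k^T\bar v_k\ge\frac{\eps}{2}\,\E(N-W).
\end{equation}
On the other hand, \eqref{match1} shows that $\xi_s$ and $\xi_t$ belong to $\dG{\delta}h_2(x_s)$. By \eqref{tele} and \eqref{osc}, for every outcome and every window,
\[
\sum_{k=s+1}^{t}w^Tv_k=w^T(\xi_s-\xi_t)+\sum_{k=s}^{t-1}w^Te_k\le G+\Lambda\sum_{k=s}^{t-1}\|d_k\|.
\]
Thus $\sum_kw_k^Tv_k\le GW+\Lambda\ell$. Combining this with \eqref{below}, \eqref{windows} and $\eps\le G$, we obtain
\[
\E N\le\frac{3G}{\eps}\,\E W+\frac{2\Lambda}{\eps}\,\E\ell
\le\frac{3G}{\eps}+\frac{2}{\eps}\Bigl(\Lambda+\frac{3G}{\delta}\Bigr)\sqrt{S\,\E N}.
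\]
An inequality $z\le A+B\sqrt z$ implies $z\le2A+B^2$. Hence $\E N$ is at most \eqref{count}. Since $N$ bounds the number of bad indices, letting $K\to\infty$ proves the theorem.
\end{proof}

No variance term appears in \eqref{count}, because the noise is tested only against a direction that was fixed before it was drawn.

We can now state the strengthening of~\cite[Theorem~2]{NNY}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:f}--\ref{ass:B} hold, let $f$ be bounded below, and let $\{x_k\}$ be generated by Algorithm~\ref{alg}. Then $\|d_k\|\to0$ and, with probability one, every accumulation point of $\{x_k\}$ is Clarke stationary. In particular, this always holds if the $\xi_k$ are nonrandom.
\end{theorem}

\begin{proof}
The first claim follows from \eqref{square}. The subgradients of $h_2$ are bounded on bounded sets, and $\mu_k\to0$. So Theorem~\ref{thm:count} applies, with suitable $G$ and $k_0$, to every ball $X$ of integer radius about the origin and all rational $\delta,\eps>0$. With probability one, all these countably many counts are finite.

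Fix such an outcome and let $\bar x$ be an accumulation point. It lies in $\dom f$, since $f$ is lsc and $f(x_k)\le f(x_0)+\sum_j\mu_j$. Suppose that it is not Clarke stationary. By Lemma~\ref{lem:sep}, it is not $(2\delta,\eps)$-stationary for some rational $\delta,\eps>0$. Then none of the infinitely many iterates within distance $\delta$ of $\bar x$ is $(\delta,\eps)$-stationary, which is a contradiction.
\end{proof}

For metrics chosen without regard to $\delta$, the bound \eqref{count} has order $\delta^{-2}\eps^{-2}$. Scaling the metric removes one power of $\delta$.

\begin{theorem}\label{thm:rate}
Let the hypotheses of Theorem~\ref{thm:count} hold with $X=\R^n$, $k_0=1$, $m=L+G/\delta$ and $M=\kappa m$. Put
\[
T=\frac{G}{\eps}+\Bigl(L+\frac G\delta\Bigr)\frac{D}{\eps^2}.
\]
There is a constant $C$, depending only on $\kappa,\sigma,\theta,\beta$, with the following properties.
\begin{enumerate}
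\item[(i)] Each iteration solves at most $C$ subproblems.
\item[(ii)] A point chosen uniformly at random from $x_1,\dots,x_K$ is $(\delta,\eps)$-stationary with probability at least $1-CT/K$.
\item[(iii)] Suppose that the $\xi_k$ are nonrandom and that all $\mu_k=0$. Let $J=\lceil2G/\eps\rceil$. If
\begin{equation}\label{stop}
\sum_{k=s}^{s+J-1}\|d_k\|\le\min\{\delta,\,G/\Lambda\},
\end{equation}
then $x_s$ is $(\delta,\eps)$-stationary. This stopping test holds for some $s$ with $s+J\le CT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $m\ge L$, Lemma~\ref{lem:descent} gives (i). Put $c=\max\{1,1/(2\beta(1-\sigma)\theta)\}$. Then $\bar M\le c\kappa m$, and so
\begin{equation}\label{scale}
S\Bigl(\Lambda+\frac{3G}{\delta}\Bigr)^2\le\frac{(3+2c\kappa)^2}{\sigma\theta}\,mD.
\end{equation}
Now (ii) follows from \eqref{count}.

If \eqref{stop} holds, then $v_{s+1},\dots,v_{s+J}$ lie in $\dG{\delta}f(x_s)$, and so does their average. By \eqref{tele} and \eqref{osc}, this average has norm at most $2G/J\le\eps$. If \eqref{stop} fails, then $\sum_{k=s}^{s+J-1}\|d_k\|^2>\min\{\delta,G/\Lambda\}^2/J$. Apply this to $s=0,J,2J,\dots$, and use \eqref{square} and $J\le3G/\eps$. The test must hold for some $s$ with
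\[
s+J\le\frac{3G}{\eps}+\frac{9S}{\eps^2}\max\{G/\delta,\Lambda\}^2 .
\]
Together with \eqref{scale}, this proves (iii).
\end{proof}

If $h_2$ is Lipschitz, one can take for $G$ twice its Lipschitz constant. Local bounds of the type \eqref{osc} were studied as complexity parameters by Diakonikolas and Guzm\'an~\cite{DG}.

\section{Choices of $\xi_k$ and computing matched subgradients}\label{sec:xi}
Section~\ref{sec:general} gives a rule for general $h_1$ that treats $h_2$ as a black box. Section~\ref{sec:l1} makes it explicit for the $\ell_1$ norm.

\subsection{Sampling from the convex part}\label{sec:general}
Let $\Omega=\dom h_1$. Call $y$ a \emph{smooth point} if it lies in the relative interior of $\Omega$ and the restriction of $h_1$ to the affine hull of $\Omega$ is differentiable at $y$. We write $\nabla h_1(y)$ for the gradient of this restriction. The following proposition is proved in Appendix~\ref{app:sample}.

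\begin{proposition}\label{prop:sample}
Let Assumption~\ref{ass:f} hold, and let $a\in\partial h_1(x)$ and $\nu>0$.
\begin{enumerate}
\item[(i)] There is a random smooth point $y$ with at most $n+1$ values such that
\begin{equation}\label{probe}
\|y-x\|\le\nu,\qquad\dist\bigl(a-\E\nabla h_1(y),\,N_\Omega(x)\bigr)\le\nu.
\end{equation}
\item[(ii)] Let $y$ be any random smooth point with finitely many values that satisfies \eqref{probe}. For each value choose any $\xi(y)\in\partial h_2(y)$. Let $L_2$ bound the norms of the subgradients of $h_2$ on the ball of radius $\nu$ about $x$. Then $\xi(y)$ and the nonrandom vector $\E\xi(y)$ are $\mu$-matched to $(x,a)$ for every $\mu\ge\max\{1,2L_2\}\nu$.
\end{enumerate}
\end{proposition}

Condition \eqref{probe} does not involve $h_2$. Hence one sampler for $h_1$ serves every $h_2$, and each iteration then evaluates one gradient of $g$ and one subgradient of $h_2$, as in~\cite{NNY}. For a general $h_1$, part (i) is only an existence statement. Our bounds do not count the work of finding the distribution, or that of solving a subproblem.

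\subsection{Regularizers based on the $\ell_1$ norm}\label{sec:l1}
Let $h_1(x)=\lambda\|x\|_1$ with $\lambda>0$, and let $a\in\partial h_1(x)$. Draw $s\in\{-1,1\}^n$ with
\[
\Pr\bigl((s)_i=1\bigr)=\frac{1+(a)_i/\lambda}{2},\qquad\text{and set}\quad y=x+ts,\quad 0<t\le\frac{\nu}{\sqrt n}.
\]
On the support of $x$, the signs of $s$ are those of $x$. Hence $\nabla h_1(y)=\lambda s$ has mean $a$, and \eqref{probe} holds. The extra work is $O(n)$ per iteration, for an arbitrary convex $h_2$.

For the usual regularizers, \eqref{match0} can be solved without sampling.
\begin{itemize}
\item If $h_2$ is differentiable at $x$, its gradient is matched to $(x,a)$, because some subgradient is. This covers SCAD, MCP and the log-sum penalty.
\item For the $\ell_{1-2}$ regularizer, $h_2(x)=\lambda\|x\|$ and only $x=0$ needs attention. There we take $\xi=a/\sqrt n$.
\item For the truncated $\ell_1$ regularizer, $h_2(x)=\lambda\max_{|\mathcal I|=K}\sum_{i\in\mathcal I}|(x)_i|$. We pick a maximizing set $\mathcal I$, and take $(\xi)_i=(a)_i$ for $i\in\mathcal I$ and $(\xi)_i=0$ otherwise.
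\end{itemize}
To verify the second rule, use $y=ts$. For the third, use $y=x+ts$ with the displacement doubled on $\mathcal I$. In both cases $\nabla h_1(y)$ and $\nabla h_2(y)$ do not depend on $t>0$, and their means are $a$ and $\xi$. Letting $t\downarrow0$ gives $\nabla h_2(y)\in\partial h_2(x)$ and $\nabla h_1(y)-\nabla h_2(y)\in\dC h(x)$. Taking means gives \eqref{match0}.

\section{Lower bounds}\label{sec:lower}
We show that the order in Theorem~\ref{thm:rate} is optimal for its oracles, and that no similar bound holds for directional stationarity.

\subsection{Goldstein stationarity}
Let $g=0$. A \emph{query} is a triple $(x,a,t)\in\R^n\times\R^n\times(0,\infty)$. The oracle returns $h_1(x)$, $h_2(x)$, a subgradient of each function at $x$, and $\Prox_{th_1}(x)$. It also reports whether $a\in\partial h_1(x)$ and, if so, returns a subgradient matched to $(x,a)$. Appendix~\ref{app:lower} proves the following.

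\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\delta,\eps>0$, $G\ge\eps/c_0$ and $D\ge16\delta\eps$. Consider any deterministic method that, in every dimension, outputs a point after at most
\[
c_0\,\frac{GD}{\delta\eps^2}
\]
queries. Then there are a dimension $n$, convex functions $h_1,h_2:\R^n\to\R$ and an oracle for them such that $f(0)-\inf f\le D$, condition \eqref{osc} holds on $\R^n$, and the output is not $(\delta,\eps)$-stationary.
\end{theorem}

Now run Algorithm~\ref{alg} with $x_0=0$, $\tilde B_k=(G/\delta)I$, $\mu_k=0$, exact subproblems and the test \eqref{stop}. It makes a bounded number of queries per iteration, so by Theorem~\ref{thm:rate}(iii) it succeeds after $O(GD/(\delta\eps^2))$ queries. The deterministic complexity of this class is therefore $\Theta(GD/(\delta\eps^2))$.

\subsection{Directional stationarity}\label{sec:dstat}
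Call $y\in\dom f$ \emph{almost directionally stationary} if $f'(y;d)\ge-\frac12\|d\|$ for all $d$. The next proposition is an instance of the standard argument with a hidden direction; compare~\cite{KS,NY}.

\begin{proposition}\label{prop:dstat}
Let $g=0$, and let $h_1(x)=2\|x\|$ on the closed unit ball and $h_1=\infty$ outside. Let $h_2(x)=\max\{\|x\|,4w^Tx\}$, where $w$ is a uniformly random unit vector. Consider a possibly randomized method that knows $h_1$ and obtains the value and the least-norm subgradient of $h_2$ at $N$ points. Its output is within distance $1/16$ of an almost directionally stationary point with probability at most $(N+1)e^{-n/32}$.
\end{proposition}

\begin{proof}
Let $y$ be almost directionally stationary. Then $y\ne0$, since $f'(0;w)=-2$. From $f'(y;-y)=-f(y)$ we get $f(y)\le\|y\|/2$, that is, $w^Ty\ge3\|y\|/8$. If $\|y\|<1$, then $f'(y;w)\le-2$. Hence $\|y\|=1$, and every $x$ with $\|x-y\|\le1/16$ lies in the cone $\mathcal C=\{x\ne0:4w^Tx\ge\|x\|\}$.

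Outside $\mathcal C$, the oracle answers as it would for the function $\|x\|$. Run the method against that function. Its $N$ queries and its output are then independent of $w$. Each lies in $\mathcal C$ with probability at most $e^{-n/32}$, because the cap $\{w:w^Tu\ge t\}$ with $\|u\|=1$ has measure at most $e^{-nt^2/2}$~\cite[Lemma~2.2]{Ball}. If none lies in $\mathcal C$, the actual run is identical and fails.
\end{proof}

\section{Concluding remarks}\label{sec:con}
Matching the subgradients and backtracking on the metric turn the critical points of~\cite{NNY} into Clarke stationary points under unchanged assumptions. The resulting complexity has order $\delta^{-1}\eps^{-2}$, which is optimal among deterministic methods with the same oracles. Our lower bound takes $g=0$ and hides $h_1$ from the method. It does not settle the optimal dependence on $L$, the case of randomized methods, or the case of a fixed and known $h_1$ such as the $\ell_1$ norm.

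\begin{appendices}
\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}
\begin{proof}
Consider any trial matrix $B_k=\tilde B_k/\rho$. Since $h_1(x_k)\ge h_1(x_k^+)-(a_k^+)^Td_k$, conditions \eqref{sub} and \eqref{inexact} give
\[
\Delta_k\ge\|d_k\|_{B_k}^2-r_k^Td_k\ge\theta\|d_k\|_{B_k}^2\ge\frac{\theta m}{\rho}\|d_k\|^2.
\]
The Lipschitz continuity of $\nabla g$ and \eqref{match1} give
\[
f(x_k^+)\le f(x_k)-\Delta_k+\frac L2\|d_k\|^2+\mu_k.
\]
So the trial is accepted if $L\rho\le2(1-\sigma)\theta m$. Consequently, the eigenvalues of the accepted matrix lie in $[m,\bar M]$, and
\[
f(x_{k+1})\le f(x_k)-\sigma\theta m\|d_k\|^2+\mu_k.
\]
Summing over $k$ yields \eqref{square}.

By \eqref{sub}, the identity in \eqref{tele} holds with $e_k=\nabla g(x_{k+1})-\nabla g(x_k)+r_k-B_kd_k$. By \eqref{inexact}, $\|r_k-B_kd_k\|_{B_k^{-1}}\le2\|d_k\|_{B_k}$. Hence $\|r_k-B_kd_k\|\le2\bar M\|d_k\|$ and $\|e_k\|\le\Lambda\|d_k\|$.
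\end{proof}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
A vector $p$ is \emph{hypertangent} to a set $\mathcal E$ at $\bar z\in\mathcal E$ if, for some $\eta\in(0,1]$,
\[
z+tp'\in\mathcal E\quad\text{whenever}\quad z\in\mathcal E,\ \ \|z-\bar z\|<\eta,\ \ \|p'-p\|<\eta,\ \ 0<t<\eta.
\]
We use Rockafellar's theorem~\cite[Theorem~2.4.8]{Cla}: if one hypertangent exists, then the hypertangents form the interior of the Clarke tangent cone.

\begin{proof}
By (C3), we may work in the affine hull of $\Omega=\dom h_1$ and so assume that $\Omega$ has an interior point $\bar x+u$. Let $\mathcal E$ be the epigraph of $f$ and let $\bar z=(\bar x,f(\bar x))$.

The function $h_1$ is bounded above near $\bar x+u$ and below near $\bar x$. For $y\in\Omega$ near $\bar x$, $u'$ near $u$ and $0<t<1$, convexity therefore gives
\[
h_1(y+tu')-h_1(y)\le t\bigl(h_1(y+u')-h_1(y)\bigr)\le c_1t
\]
with a constant $c_1$. Since $g-h_2$ is locally Lipschitz, $f(y+tu')\le f(y)+c_2t$ with another constant $c_2$. Thus $(u,c_2+1)$ is hypertangent to $\mathcal E$ at $\bar z$.

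Because $0\notin\dC f(\bar x)$, the tangent cone contains a vector with negative last component, and then so does its interior. After scaling, we obtain a hypertangent $(w,-1)$, with constant $\eta$. We claim that, for all $y\in\Omega$ close to $\bar x$,
\begin{equation}\label{claim}
v^Tw\le-1\qquad\forall v\in\dC f(y).
\end{equation}
This inequality passes to the closed convex hull, so it proves the lemma.

By lower semi-continuity we may assume that $\|y-\bar x\|<\eta/2$ and $f(y)>f(\bar x)-\eta/2$. If $f(y)<f(\bar x)+\eta/2$, then $(w,-1)$ is also hypertangent at $(y,f(y))$. It is therefore tangent there, which gives \eqref{claim}.

Suppose instead that $f(y)\ge f(\bar x)+\eta/2$. Let $c_3$ be a Lipschitz constant of $g-h_2$ on the ball of radius $1+\|w\|$ about $\bar x$. Fix $t\in(0,\eta)$ with $\eta/(2t)\ge1+2c_3\|w\|$. If $\|y-\bar x\|<t\eta$, then $y+tw=\bar x+tw'$ with $\|w'-w\|<\eta$, and so $f(y+tw)\le f(\bar x)-t$. By (C2), each $v\in\dC f(y)$ is within distance $c_3$ of $\partial h_1(y)$. Hence
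\[
v^Tw\le\frac{h_1(y+tw)-h_1(y)}{t}+c_3\|w\|\le\frac{f(y+tw)-f(y)}{t}+2c_3\|w\|\le-1.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:sample}}\label{app:sample}
\begin{proof}
(i) We apply~\cite[Theorem~25.6]{Roc} in the affine hull of $\Omega$. It states that $\partial h_1(x)$ is the sum of $N_\Omega(x)$ and the closed convex hull of all limits of $\nabla h_1(y_i)$ along smooth points $y_i\to x$. So, up to an element of $N_\Omega(x)$ and an error of norm at most $\nu$, the vector $a$ is a convex combination of gradients at smooth points within distance $\nu$ of $x$. By Carath\'eodory's theorem, $n+1$ points suffice.

(ii) A convex function is strictly differentiable wherever it is differentiable. By (C2) and (C3), $\nabla h_1(y)-\xi(y)\in\dC h(y)$ for each value of $y$. Therefore
\[
\E\nabla h_1(y)-\E\xi(y)\in\dG{\nu}h(x).
\]
The set $\dC h(x)$ is nonempty by \eqref{match0}. By (C3), the closed convex set $\dG{\nu}h(x)$ then contains a translate of the cone $N_\Omega(x)$, so it is stable under addition of $N_\Omega(x)$. Now \eqref{probe} gives \eqref{match2}.

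Finally, $\xi(y)\in\dG{\nu}h_2(x)$, and for every $z$ we have
\[
h_2(z)\ge h_2(y)+\xi(y)^T(z-y)\ge h_2(x)+\xi(y)^T(z-x)-2L_2\nu.
\]
This is \eqref{match1}, which is preserved by averaging.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The construction combines Nemirovski's maximum function~\cite{NY} with smooth gates like those of~\cite{ACD}. It ends with the usual rotation argument~\cite{CDHS}. A kink shared by $h_1$ and $h_2$ keeps the proximal mapping from revealing new coordinates.

\begin{proof}
Let $J\ge2$ be even and let $P\ge1$. Write $x\in\R^{JP}$ in blocks $x^1,\dots,x^P\in\R^J$, and let $\mathbf 1\in\R^J$ be the vector of ones.

Define $b(t)=t(1-2t)^2$ on $[0,1/2]$ and $b=0$ elsewhere. Then $0\le b\le1$, $b$ is $1$-Lipschitz, and $b(t)-t_+$ is continuously differentiable with derivative $0$ at $0$. Moreover, $b(t)+4t^2$ is convex and at least $t_+$. Fix a smooth nonincreasing function $\Gamma$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/3,\infty)$. Put
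\begin{gather*}
\phi_i(x)=\max_j\,(1-(x^i)_j)_+,\qquad\psi_i(x)=\sum_jb((x^i)_j),\\
R_i(x)=\|(\mathbf 1-x^i)_+\|,\qquad\chi_i(x)=\Gamma\Bigl(\frac1J\sum_{l<i}R_l(x)^2\Bigr).
\end{gather*}
With an absolute constant $c\ge8$ fixed in Step~1, let
\[
h_1=\sum_i(\phi_i+\psi_i)+\frac c2\|\cdot\|^2,\qquad
h_2=\Psi+\frac c2\|\cdot\|^2,\qquad\Psi=\sum_i\chi_i\psi_i.
\]
The function $h_1$ is convex, and
\[
f=\sum_i\phi_i+\sum_i(1-\chi_i)\psi_i\ge0,\qquad f(0)=P.
\]
Put $\delta_0=\sqrt J/8$ and $\eps_0=1/(2\sqrt J)$.

\medskip\noindent\emph{Step 1: $h_2$ is convex, and $\diam\dG{\delta_0}h_2(x)\le3c\sqrt J$ for all $x$.}
Call block $i$ open at $x$ if $\sum_{l<i}R_l(x)^2\le J/3$. If it is not open, $\chi_i$ vanishes near $x$. A coordinate in $[0,1/2]$ contributes at least $1/4$ to the corresponding $R_l^2$. So the open blocks together contain at most $4J/3+J\le3J$ such coordinates.

Restrict all functions to a line traversed at unit speed. They are twice continuously differentiable apart from finitely many breakpoints. Away from these, with sums taken over the open blocks,
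\[
\sum\psi_i\le3J,\qquad\sum|\psi_i'|\le\sqrt{3J},\qquad\sum\chi_i\psi_i''\ge-8.
\]
For an open block $i$, the first and second derivatives of $\sum_{l<i}R_l^2$ are at most $2\sqrt J$ and $2$ in absolute value. Hence $|\chi_i'|\le c'/\sqrt J$ and $|\chi_i''|\le c'/J$, where $c'$ depends only on $\Gamma$. It follows that
\[
|\Psi'|\le(3c'+\sqrt3)\sqrt J,\qquad\Psi''\ge-(3+2\sqrt3)c'-8.
\]
At a breakpoint, $\Psi'$ can only jump upward, because the same is true of $b'$ and each $\chi_i$ is nonnegative and continuously differentiable. So for $c=7c'+8$, the function $h_2$ is convex and $\Psi$ is $c\sqrt J$-Lipschitz. The diameter is then at most $2c\sqrt J+2c\delta_0\le3c\sqrt J$.

\medskip\noindent\emph{Step 2: if $\sum_iR_i(x)^2\ge J/16$, then $x$ is not $(\delta_0,\eps_0)$-stationary.}
Let $p$ be the least index with $R^2:=\sum_{i\le p}R_i(x)^2\ge J/16$, so that $R\ge2\delta_0$. Define $u$ by $u^i=R_i(x)\mathbf 1$ for $i\le p$ and $u^i=0$ for $i>p$. Then $\|u\|=R\sqrt J$.

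Each function $(\sum_{l<i}R_l^2)^{1/2}$ is $1$-Lipschitz. For $i\le p$ it is thus less than $\sqrt J/2$ on the open ball of radius $2\delta_0$ about $x$, so $\chi_i=1$ there. On this ball,
\[
f=\sum_i\phi_i+\sum_{i>p}(1-\chi_i)\psi_i,
\]
and the second sum is nonincreasing along $u$.

Let $\|y-x\|\le\delta_0$ and $\mathcal I=\{i\le p:R_i(y)>0\}$. The directional derivative $\phi_i'(y;u)$ equals $-R_i(x)$ for $i\in\mathcal I$, and it is zero for all other $i$. The indices $i\le p$ outside $\mathcal I$ contribute at most $\|y-x\|^2\le R^2/4$ to $R^2$. Hence every $v\in\dC f(y)$ satisfies
\[
v^Tu\le-\sum_{i\in\mathcal I}R_i(x)\le-\Bigl(\sum_{i\in\mathcal I}R_i(x)^2\Bigr)^{1/2}\le-\frac{\sqrt3}{2}R.
\]
Therefore $\dist(0,\dG{\delta_0}f(x))\ge\sqrt3\,\eps_0$.

\medskip\noindent\emph{Step 3: the oracle reveals coordinates slowly.}
For an integer $0\le q\le PJ/2$, write $q=(p-1)J/2+j$ with $0\le j<J/2$. Let $\mathcal K_q$ consist of all coordinates of the blocks before $p$ and the first $j$ coordinates of block $p$. These sets increase with $q$. We show that, if $q<PJ/2$ and $x,a$ are supported in $\mathcal K_q$, then all returned vectors can be taken with support in $\mathcal K_{q+1}$. Using the least such $q$ for each query defines an oracle; all other queries receive any valid answer.

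First consider $y=\Prox_{th_1}(x)$. Replacing a coordinate $(y)_l$ by zero raises $\sum_i\phi_i$ by at most $((y)_l)_+$, and it lowers the rest of $h_1$ by at least that amount. Hence $(x)_l=0$ implies $(y)_l=0$.

Next consider the subgradients. A product of two locally Lipschitz functions that vanish at $x$ is strictly differentiable at $x$ with zero gradient. So $\Psi-\sum_i\chi_i(x)\psi_i$ is strictly differentiable at $x$, with gradient $z=\sum_i\psi_i(x)\nabla\chi_i(x)$. Let $Z$ be the diagonal matrix that multiplies block $i$ by $\chi_i(x)$. By (C1), (C2) and the convex sum rule,
\[
\partial h_1(x)=\{\gamma+\zeta+cx\},\qquad\partial h_2(x)=\{Z\zeta+z+cx\},\qquad\dC h(x)=\{\gamma+(I-Z)\zeta-z\}.
\]
Here $\gamma$ ranges over $\partial(\sum_i\phi_i)(x)$. The component $(\zeta)_l$ ranges over $[0,1]$ if $(x)_l=0$, and equals $b'((x)_l)$ otherwise.

More than half of the coordinates of $x^p$ vanish, so $R_p(x)^2>J/2$. Hence $\chi_i=0$ near $x$ for $i>p$. It follows that $Z\zeta$ vanishes after block $p$ and that $z$ is supported before block $p$. On the zero coordinates of $x$, choose $\zeta=-\gamma$ for $h_1$ and $\zeta=0$ for $h_2$. This gives subgradients supported in $\mathcal K_q$.

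Now let $a=\gamma+\zeta+cx$ be supported in $\mathcal K_q$, and let $U$ be the set of coordinates of block $p$ outside $\mathcal K_q$. On $U$ we have $x=0$ and $\zeta=-\gamma$. The block $-\gamma^p$ is a probability vector carried by the smallest entries of $x^p$. We may move all of its mass on $U$ to the first coordinate of $U$, and change $\zeta$ so that $a$ is unchanged. Then $Z\zeta+z+cx$ is matched to $(x,a)$ and is supported in $\mathcal K_{q+1}$.

\medskip\noindent\emph{Step 4: rotation.}
Consider a deterministic method that makes at most $N<PJ/2$ queries. Put $n=PJ+2N+1$, and use the functions $h_i(Q^Tx)$, where $Q\in\R^{n\times PJ}$ has orthonormal columns. Their subdifferentials are those of $h_i$ at $Q^Tx$ multiplied by $Q$, and the same holds for $\dC h$ and the Goldstein sets. The proximal point is $x+Q(\Prox_{th_1}(Q^Tx)-Q^Tx)$.

We choose $Q$ as the method runs. On receiving query number $q+1$, we fix the columns indexed by $\mathcal K_{q+1}\setminus\mathcal K_q$, orthogonal to the earlier columns and to all vectors $x,a$ queried so far. At the end we fix the remaining columns, orthogonal to all queried vectors and to the output. For query number $q+1$, the vectors $Q^Tx$ and $Q^Ta$ are then supported in $\mathcal K_q$. By Step~3, the answer depends only on columns that are already fixed, so the construction is consistent.

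If $\hat x$ is the output, then $Q^T\hat x$ is supported in $\mathcal K_N$. Thus $R_P(Q^T\hat x)^2>J/2$, and by Step~2, $\hat x$ is not $(\delta_0,\eps_0)$-stationary.

\medskip\noindent\emph{Step 5: scaling.}
Replace $h_i(x)$ by $16\delta\eps\,h_i(\delta_0x/\delta)$. This turns $(\delta_0,\eps_0)$ into $(\delta,\eps)$, the diameter bound into $6cJ\eps$, and the bound on $f(0)-\inf f$ into $16\delta\eps P$. Put $c_0=1/(800c)$. Let $J$ be the largest even integer not exceeding $G/(6c\eps)$, and let $P=\lfloor D/(16\delta\eps)\rfloor$. The instance then satisfies the required bounds, and
\[
\frac{PJ}{2}\ge\frac12\cdot\frac{D}{32\delta\eps}\cdot\frac{G}{12c\eps}>c_0\frac{GD}{\delta\eps^2}.\qedhere
\]
\end{proof}
\end{appendices}

\end{document}
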